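\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal transport maps as feedback flows:\\ a short proof by the return method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Caponigro and Vicari. Consider two smooth positive probability densities on the closure of a smooth, bounded, uniformly convex domain of $\R^n$, and a smooth driftless control-affine system that is controllable in a neighborhood of this closure. Then the optimal transport map for the quadratic cost is the restriction of the time-one flow of a time-varying feedback. Given the classical regularity of the optimal map, the proof consists of one application of the rank theorem and two of the inverse function theorem. The resulting feedback is smooth in time and space and has compact support.
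\end{abstract}

\section{Introduction}

This paper concerns the realization of transport maps by a driftless control-affine system
\begin{equation}\label{eq:system}
\dot x=\sum_{i=1}^m u_i f_i(x),
\end{equation}
where $f_1,\dots,f_m$ are smooth vector fields. Let $\Omega\subset\R^n$ be smooth, bounded and uniformly convex, and let $T$ be the optimal transport map, for the quadratic cost, between two smooth positive probability densities on $\overline\Omega$. Caponigro and Vicari~\cite[Theorem 4]{CV} showed that, if \eqref{eq:system} is controllable in an open set containing $\overline\Omega$, then $T$ coincides on $\Omega$ with the time-one flow of a time-varying feedback. No condition on Lie brackets is required.

We prove this theorem, under the same hypotheses, by a direct construction. Picture a particle at each point of $\overline\Omega$. Controllability provides a single open-loop control that brings every particle back to its starting point, and along which all the linearized systems are controllable. Under this common control the particles move by a flow, so they never collide. Each particle can now modify the control slightly, so as to arrive at a prescribed nearby point. For small modifications there are still no collisions. The control used by a particle is then a function of time and of its current position, that is, a feedback. Finitely many such steps along the segments from $x$ to $T(x)$ realize $T$.

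The feedback obtained in this way is smooth in $(t,x)$ and compactly supported, whereas the statement in \cite{CV} asks only for measurability in $t$. The vector fields need not satisfy any growth condition.

\subsection{Contents}

Section~\ref{sec:opt} contains the main result, Theorem~\ref{thm:main}. After recalling the regularity of $T$ in Subsection~\ref{sec:prelopt}, we deduce the theorem in Subsection~\ref{sec:main} from Proposition~\ref{prop:isotopy}, a statement on isotopies of compact sets. The proposition is proved in Subsection~\ref{sec:proof}. In Section~\ref{sec:cont} it also gives the other principal result of \cite{CV}, the controllability of the continuity equation between smooth positive densities on a compact manifold. We first discuss earlier work and fix the notation.

\subsection{State of the art}

Agrachev and Caponigro~\cite{AC} proved that, for a controllable system on a compact manifold, every diffeomorphism isotopic to the identity is a finite product of exponentials $e^{af_i}$, with smooth functions $a$. The proof in \cite{CV} adapts their argument to Euclidean domains. It has five stages: the Orbit Theorem~\cite{Sus}, the Palis--Smale fragmentation lemma, a reduction to maps with a fixed point, a factorization into maps preserving one-dimensional foliations, and a linearization that represents each factor as an exponential. The same scheme is made quantitative in \cite{Rag} and is carried over to manifolds with boundary in \cite{GS}. For bracket-generating systems, see also the nonholonomic Moser theorem of Khesin and Lee~\cite{KL} and the reachability results of Arguill\`ere and Tr\'elat~\cite{AT}.

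The present proof is shorter because it never writes a map as a product of exponentials. The Orbit Theorem is replaced by the first step of Lemma~\ref{lem:loop}. Of the other four stages there remains only a finite-dimensional inversion, Lemma~\ref{lem:steer}, which is analogous to the one that starts the factorization in \cite[Lemma 4.2]{AC}.

The ingredients are known, and the contribution lies in their combination. The closest model is Brockett's plan for \emph{linear} systems~\cite{Bro}: start from a periodic flow, correct it through the controllability Gramian, invert the resulting family of trajectories to get a feedback, and proceed in small steps. This plan was corrected and completed by Abdelgalil and Georgiou~\cite{AG1}; see also \cite[Section 2]{Rag}. For driftless systems, the use of loops with controllable linearization is Coron's return method~\cite{Cor}, and Sontag~\cite{Son} used such loops for steering. Their existence is obtained here by a maximal rank argument of the kind used by Bella\"iche~\cite{Bel}; see also \cite[Chapter 1]{Rif}. A related return argument, combined with the Nash--Moser theorem, is used in \cite{AG2} to factor diffeomorphisms into optimal maps. Finally, joining $T$ to the identity by McCann's interpolation~\cite{McC} is the device of Scagliotti and Farinelli~\cite{SF}, on which \cite{CV} also relies.

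\subsection{Preliminaries}

Let $M$ be a smooth $n$-dimensional manifold without boundary, and let $f_1,\dots,f_m$ be smooth vector fields on $M$. Smooth always means $C^\infty$. For Theorem~\ref{thm:main} only open subsets of $\R^n$ are needed.

\begin{definition}
System \eqref{eq:system} is \emph{controllable} in $M$ if any $y\in M$ can be joined to any $z\in M$ by a trajectory $[0,1]\to M$ with control in $L^\infty([0,1],\R^m)$.
\end{definition}

We use two spaces of open-loop controls,
$$
\cU=L^2([0,1],\R^m),\qquad \cD=C_c^\infty((0,1),\R^m).
$$
The second is dense in the first, and its elements are extended by zero to $\R$. Feedback controls $\bu=\bu(t,x)$ are written in bold. We denote by $\phi^t_v$ and $\phi^t_{\bu}$ the corresponding flows of \eqref{eq:system} from time $0$ to time $t$. If $\bu\in C_c^\infty((0,1)\times M,\R^m)$, then $\phi^t_{\bu}$ is a diffeomorphism of $M$.

The \emph{concatenation} and the \emph{reversal} of controls are defined by
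$$
(v_1*\dots*v_k)(t)=k\,v_j(kt-j+1)\ \text{ on }\big[\tfrac{j-1}{k},\tfrac jk\big),
\qquad \check v(t)=-v(1-t),
$$
and by the same formulas for feedbacks. Concatenation is a continuous linear map $\cU^k\to\cU$, and both operations preserve the class of smooth compactly supported controls. Since there is no drift,
\begin{equation}\label{eq:concat}
\phi^1_{v_1*\dots*v_k}=\phi^1_{v_k}\circ\dots\circ\phi^1_{v_1},
\qquad \phi^1_{\check v}=(\phi^1_v)^{-1}.
\end{equation}

We use three standard facts.

\begin{itemize}
\item[(F1)] \emph{Dependence on data.} Suppose that no trajectory with control in $\cU$ blows up. Then each $\phi^t_v$ is a diffeomorphism of $M$, and the \emph{end-point map}
$$
\End_y:\cU\to M,\qquad \End_y(v)=\phi^1_v(y),
$$
is $C^1$ for every $y\in M$ \cite[Chapter 8]{ABB}. For a finite-dimensional subspace $V\subset\cD$, the map $(t,v,y)\mapsto\phi^t_v(y)$ is smooth on $\R\times V\times M$.

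\item[(F2)] \emph{Rank theorem.} If a $C^1$ map from an open subset of a Hilbert space to $M$ has constant rank $r$, then each point has a neighborhood whose image lies in an $r$-dimensional $C^1$ submanifold \cite[Section 2.5]{AMR}.

\item[(F3)] \emph{Inverse function theorem.} If a smooth map $F$ between finite-dimensional manifolds is injective on a compact set $Z$ and has invertible differential at each point of $Z$, then $F$ is a diffeomorphism from an open neighborhood of $Z$ onto an open set.
\end{itemize}

To deduce (F3) from the usual statement, suppose that $F$ is injective on no neighborhood of $Z$. Then there are sequences $a_k\ne b_k$, converging to points of $Z$, with $F(a_k)=F(b_k)$. Their limits must coincide, which contradicts local injectivity.

\section{Optimal transport via smooth feedback}\label{sec:opt}

\subsection{Preliminaries on optimal transport}\label{sec:prelopt}

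Let $\mu$ and $\nu$ be compactly supported probability measures on $\R^n$, absolutely continuous with respect to the Lebesgue measure $\mathscr L^n$. Write $T_\#\mu$ for the image of $\mu$ under a Borel map $T$. By Brenier's theorem~\cite{Bre}, the cost $\int|T(x)-x|^2\,d\mu$ has a minimizer under the constraint $T_\#\mu=\nu$, unique up to $\mu$-null sets. This is the \emph{optimal transport map}. We identify it with its continuous representative, provided by the following classical theorem, which is also the starting point of \cite{CV}; see \cite[Theorem 3.3]{DF}.

\begin{theorem}[Caffarelli~\cite{Caf}, Urbas~\cite{Urb}]\label{thm:reg}
Let $\Omega\subset\R^n$ be a smooth, bounded, uniformly convex open set, and let $\rho_\mu,\rho_\nu\in C^\infty(\overline\Omega)$ be probability densities, strictly positive on $\overline\Omega$. Then the optimal transport map between them is $T=\nabla\psi$ for a convex function $\psi\in C^\infty(\overline\Omega)$. Moreover, $T(\overline\Omega)\subset\overline\Omega$ and
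$$
\det D^2\psi=\frac{\rho_\mu}{\rho_\nu\circ T}\qquad\text{on }\overline\Omega.
$$
\end{theorem}

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume that \eqref{eq:system} is controllable in an open set $E\subset\R^n$, and let $\Omega$ be a smooth, bounded, uniformly convex open set with $\overline\Omega\subset E$. Let $\mu=\rho_\mu\mathscr L^n$ and $\nu=\rho_\nu\mathscr L^n$ be probability measures on $\Omega$ whose densities are smooth and strictly positive on $\overline\Omega$. Then the optimal transport map $T$ from $\mu$ to $\nu$ satisfies
$$
T=\phi^1_{\bu}\quad\text{on }\overline\Omega
$$
for some feedback control $\bu\in C_c^\infty((0,1)\times E,\R^m)$.
\end{theorem}

The only property of $T$ that matters is that it is the end of an isotopy in the following sense.

\begin{definition}\label{def:isotopy}
An \emph{isotopy} of a compact set $K\subset M$ is a smooth map $(\tau,x)\mapsto P_\tau(x)\in M$, defined on an open neighborhood of $[0,1]\times K$ in $\R\times M$, such that
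\begin{itemize}
\item[$(i)$] $P_0(x)=x$ for $x\in K$;
\item[$(ii)$] for each $\tau\in[0,1]$, the map $P_\tau$ is injective on $K$ and has invertible differential at every point of $K$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:isotopy}
Assume that \eqref{eq:system} is controllable in $M$, and let $P$ be an isotopy of a compact set $K\subset M$. Then $P_1=\phi^1_{\bu}$ on $K$ for some $\bu\in C_c^\infty((0,1)\times M,\R^m)$.
\end{proposition}

We prove the proposition in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=E$ and $K=\overline\Omega$. By Theorem~\ref{thm:reg} we may extend $T$ smoothly to $\R^n$. Set
$$
P_\tau(x)=(1-\tau)x+\tau T(x).
$$
By convexity $P$ maps $[0,1]\times K$ into $K$, so it maps a neighborhood of $[0,1]\times K$ into $E$. On $K$ the matrix $DT=D^2\psi$ is positive semidefinite with nonzero determinant. Hence $DP_\tau=(1-\tau)I+\tau DT$ is positive definite on $K$ for $\tau\in[0,1]$. Integrating along a segment gives
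$$
\langle P_\tau(x)-P_\tau(x'),x-x'\rangle>0\qquad\text{for distinct }x,x'\in K.
$$
Thus $P$ is an isotopy of $K$ with $P_1=T$, and Proposition~\ref{prop:isotopy} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:isotopy}}\label{sec:proof}

Throughout this subsection \eqref{eq:system} is controllable in $M$. We may also assume that trajectories do not blow up, so that (F1) applies. To see this, take a smooth proper function $\theta:M\to[0,\infty)$ and replace each $f_i$ by $hf_i$, where
$$
h=\Big(1+\sum_{i=1}^m(f_i\theta)^2\Big)^{-1/2}.
$$
The new trajectories satisfy $|\frac{d}{dt}\theta(x(t))|\le|v(t)|$, so each stays in a compact set. Controllability is preserved, because an old trajectory with bounded control $v(t)$ is a new one with bounded control $v(t)/h(x(t))$. Finally, a feedback $\bu$ for the new system has the same flow as the feedback $h\bu$ for the old one.

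We first construct the loop common to all particles.

\begin{lemma}\label{lem:loop}
For every compact set $C\subset M$ there are a finite-dimensional subspace $V\subset\cD$ and a control $w\in V$ such that $\phi^1_w=\Id$ and $\End_y|_V$ is a submersion at $w$ for every $y\in C$.
\end{lemma}

\begin{proof}
\emph{Step 1: a regular control.} Fix $y\in M$. Let $r$ be the maximal rank of the differential of $\End_y$, let $\mathcal R\subset\cU$ be the open set where it is attained, and pick $a\in\mathcal R$. For any $v\in\cU$, differentiating the identity
$$
\End_y(a'*v)=\phi^1_v(\End_y(a'))
$$
with respect to $a'$ at $a'=a$ shows that the rank at $a*v$ is at least $r$. So $a*v\in\mathcal R$. By controllability from the point $\End_y(a)$, it follows that $\End_y(\mathcal R)=M$. On the other hand, by (F2) and the separability of $\cU$, the set $\End_y(\mathcal R)$ is covered by countably many $r$-dimensional $C^1$ submanifolds. These have measure zero if $r<n$. Hence $r=n$.

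\emph{Step 2: a loop for one point.} Since $\cD$ is dense in $\cU$, there is $b\in\mathcal R\cap\cD$. For the same reason the differential of $\End_y$ at $b$ is already surjective on some finite-dimensional subspace $B\subset\cD$. Let $w^y=b*\check b$, and let $V^y\subset\cD$ be spanned by $w^y$ and the controls $e*0$, $e\in B$. By \eqref{eq:concat}, $\phi^1_{w^y}=\Id$ and
$$
\End_y(w^y+e*0)=(\phi^1_b)^{-1}\big(\End_y(b+e)\big).
$$
Therefore $\End_{z}|_{V^y}$ is a submersion at $w^y$ for $z=y$, and hence for all $z$ in an open neighborhood $U^y$ of $y$.

\emph{Step 3: a loop for all of $C$.} Cover $C$ by $U^{y_1},\dots,U^{y_k}$ and set
$$
w=w^{y_1}*\dots*w^{y_k},\qquad V=\{v_1*\dots*v_k\mid v_j\in V^{y_j}\}.
$$
Then $\phi^1_w=\Id$. If only the $j$-th piece of $w$ is replaced by $v\in V^{y_j}$, the time-one flow becomes $\phi^1_v$. Thus $\End_z|_V$ is a submersion at $w$ for every $j$ and every $z\in U^{y_j}$.
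\end{proof}

Next we perturb the loop in order to steer each point to any nearby target.

\begin{lemma}\label{lem:steer}
Let $C$, $V$, $w$ be as in Lemma~\ref{lem:loop}. There is a smooth map $S$ with values in $V$, defined on an open neighborhood of $\{(y,y)\mid y\in C\}$ in $M\times M$, such that
$$
\phi^1_{S(y,z)}(y)=z,
$$
and $S(y,y)=w$ for all $y$ in a neighborhood of $C$.
\end{lemma}

\begin{proof}
For $y\in M$, let $A_y:V\to T_yM$ be the differential of $\End_y|_V$ at $w$. Let $A_y^*:T_y^*M\to V$ be its adjoint for the $L^2$ scalar product on $V$. Consider the smooth map
$$
\Psi:T^*M\to M\times M,\qquad \Psi(y,p)=\big(y,\End_y(w+A_y^*p)\big).
$$
We have $\Psi(y,0)=(y,y)$, and the differential of $\Psi$ at $(y,0)$ is block triangular, with diagonal blocks $I$ and $A_yA_y^*$. For $y\in C$ the latter is invertible, since $A_y$ is onto. By (F3), $\Psi$ is a diffeomorphism on an open neighborhood of $\{(y,0)\mid y\in C\}$. Its inverse has the form $(y,z)\mapsto(y,p(y,z))$, with $p(y,y)=0$ for $y$ near $C$. Take $S(y,z)=w+A_y^*\,p(y,z)$.
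\end{proof}

It remains to turn these open-loop controls into a feedback.

\begin{proof}[Proof of Proposition~\ref{prop:isotopy}]
Apply the two lemmas to the compact set $C=\{P_\tau(x)\mid\tau\in[0,1],\ x\in K\}$. Define
$$
v_{\varepsilon,\tau,x}=S\big(P_\tau(x),P_{\tau+\varepsilon}(x)\big),
\qquad
\Gamma_{\varepsilon,\tau}(t,x)=\phi^t_{v_{\varepsilon,\tau,x}}\big(P_\tau(x)\big).
$$
Thus $t\mapsto\Gamma_{\varepsilon,\tau}(t,x)$ is the trajectory with control $v_{\varepsilon,\tau,x}$, and it goes from $P_\tau(x)$ to $P_{\tau+\varepsilon}(x)$.

\emph{Step 1: the trajectories do not collide.} The map
$$
G(\varepsilon,\tau,t,x)=\big(\varepsilon,\tau,t,\Gamma_{\varepsilon,\tau}(t,x)\big)
$$
is defined and smooth on an open neighborhood, in $\R^3\times M$, of the compact set $Z=\{0\}\times[0,1]^2\times K$. For $\tau\in[0,1]$ and $x$ near $K$ we have $v_{0,\tau,x}=w$, and so
$$
\Gamma_{0,\tau}(t,x)=\phi^t_w(P_\tau(x)).
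$$
Since $\phi^t_w$ is a diffeomorphism, Definition~\ref{def:isotopy}$(ii)$ shows that $G$ is injective on $Z$ and has invertible differential there. By (F3), $G$ is a diffeomorphism from an open set $O\supset Z$ onto an open set. By compactness we can fix an integer $N\ge1$ such that
$$
\{\varepsilon\}\times[0,1]^2\times K\subset O\qquad\text{for }\varepsilon=1/N.
$$

\emph{Step 2: the feedback.} Keep $\varepsilon=1/N$ and fix $\tau\in\{0,\varepsilon,\dots,1-\varepsilon\}$. As $G$ preserves the first two coordinates, the map
$$
g(t,x)=\big(t,\Gamma_{\varepsilon,\tau}(t,x)\big)
$$
is a diffeomorphism from an open neighborhood of $[0,1]\times K$ onto an open set $Q\subset\R\times M$. Choose $\chi\in C_c^\infty(Q)$ equal to $1$ on the compact set $g([0,1]\times K)$. Define $\bu_\tau$ on $Q$ by
$$
\bu_\tau\big(g(t,x)\big)=\chi\big(g(t,x)\big)\,v_{\varepsilon,\tau,x}(t),
$$
and extend it by zero. The elements of the finite-dimensional space $V$ vanish outside a common compact subset of $(0,1)$, so $\bu_\tau\in C_c^\infty((0,1)\times M,\R^m)$.

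For $x\in K$ and $t\in[0,1]$, the value of $\bu_\tau$ at $(t,\Gamma_{\varepsilon,\tau}(t,x))$ is $v_{\varepsilon,\tau,x}(t)$. Hence $t\mapsto\Gamma_{\varepsilon,\tau}(t,x)$ solves \eqref{eq:system} with the feedback $\bu_\tau$. By uniqueness of solutions,
$$
\phi^1_{\bu_\tau}\circ P_\tau=P_{\tau+\varepsilon}\qquad\text{on }K.
$$
By \eqref{eq:concat} and Definition~\ref{def:isotopy}$(i)$, the feedback $\bu=\bu_0*\bu_{\varepsilon}*\dots*\bu_{1-\varepsilon}$ satisfies $\phi^1_{\bu}=P_1$ on $K$.
\end{proof}

\begin{remark}
The method of \cite{AC,CV} leads to products of exponentials $e^{af_i}$, that is, to feedbacks that are piecewise constant in time. This form is not part of the statement of \cite[Theorem 4]{CV}, and the proof above does not give it.
\end{remark}

\begin{remark}
Proposition~\ref{prop:isotopy} takes the place of \cite[Proposition 6]{CV}, which is stated for all diffeomorphisms of the open set $\Omega$ in the component of the identity. Some hypothesis at the boundary is needed there: the diffeomorphism $x\mapsto\sqrt x$ of $(0,1)$ has no smooth extension to a neighborhood of $[0,1]$. For this reason we work with isotopies of $\overline\Omega$. For the optimal map, Theorem~\ref{thm:reg} supplies the required boundary regularity.
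\end{remark}

\section{Controllability of the continuity equation}\label{sec:cont}

Taking $K=M$ in Proposition~\ref{prop:isotopy} recovers \cite[Proposition 1]{CV}, again with a feedback that is smooth in time.

\begin{corollary}
Assume that \eqref{eq:system} is controllable in a compact oriented Riemannian manifold $M$ without boundary. Let $\mu$ and $\nu$ be probability measures on $M$ with smooth, strictly positive densities. Then there is $\bu\in C_c^\infty((0,1)\times M,\R^m)$ such that the solution of
$$
\partial_t\mu_t+\operatorname{div}\Big(\mu_t\sum_{i=1}^m u_i(t,\cdot)f_i\Big)=0,\qquad\mu_0=\mu,
$$
satisfies $\mu_1=\nu$.
\end{corollary}

\begin{proof}
Controllability implies that $M$ is connected. Since $\mu$ and $\nu$ are volume forms of equal mass, Moser's theorem~\cite{Mos} gives a smooth family of diffeomorphisms $P_\tau$, $\tau\in[0,1]$, with $P_0=\Id$ and $(P_1)_\#\mu=\nu$. After reparametrizing by a smooth map $\R\to[0,1]$ that fixes $0$ and $1$, this is an isotopy of $K=M$. Let $\bu$ be given by Proposition~\ref{prop:isotopy}. The solution of the continuity equation is $\mu_t=(\phi^t_{\bu})_\#\mu$, so $\mu_1=(P_1)_\#\mu=\nu$.
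\end{proof}

\end{document}
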